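# An isothermal theorem for stochastic slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

A mutant under selection can take longer to fixate than a neutral one, an effect known as stochastic slowdown. We determine the population structures that exclude this effect under constant selection. The model is the continuous-time birth-death process on a finite, strongly connected weighted graph, with the reproduction rates of the two types summing to one. On an isothermal graph, the entire trajectory conditioned on fixation is stochastically increasing in the strength of selection. In particular, neutral mutants have the stochastically longest conditional fixation time. Conversely, if this last property holds for all initial configurations and both signs of selection, the graph is isothermal. A small imbalance at four vertices can already produce exponentially large slowdown.

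We give two main applications. On regular undirected graphs, a uniformly placed mutant of any fitness needs on average $O(Nt_{\rm hit})$ Moran steps to fixate, given that it does. Here $N$ is the population size and $t_{\rm hit}$ is the largest mean hitting time of the random walk. For $2\times2$ games with payoffs averaged over the whole population, the well-mixed criterion for slowdown under weak selection holds on every isothermal replacement graph with $N\ge3$.

## 1 Introduction

The fate of a new mutation in a finite population is described by the probability that it takes over and by the time it needs when it does. For the probability there is a general invariance principle. Call a weighted graph isothermal if the incoming and outgoing weights balance at each vertex. On all such graphs the fixation probability equals that of a well-mixed population (Lieberman et al., 2005). The class contains regular graphs, all graphs with symmetric weights, and subdivided populations with balanced migration. Fixation times are not invariant, and they differ even between regular graphs of the same size (Hindersin and Traulsen, 2014).

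Their dependence on selection is also delicate. In a well-mixed population, advantageous and disadvantageous mutants have the same conditional fixation time (Maruyama and Kimura, 1974; Antal and Scheuring, 2006; Taylor et al., 2006). With frequency dependence, a mutant that is always favored can be slower than a neutral one. Altrock et al. (2010) named this effect stochastic slowdown. Altrock, Traulsen and Galla (2012) explained it through sojourn times, mapped its occurrence among $2\times2$ games, and anticipated that it would appear in other systems. It has since been found in diploid populations (Mafessoni and Lachmann, 2015), and on small graphs even without frequency dependence (Brewster et al., 2024).

Much less is known about when slowdown cannot happen. Díaz et al. (2016) proved that the unconditioned process on any graph is monotone in the mutant fitness, but their coupling does not survive conditioning on fixation. Alcalde Cuesta et al. (2026) showed that on a connected undirected graph the conditional mean number of Moran steps decreases beyond some fitness threshold, which depends on the graph and the starting vertex. Monotonicity under conditioning is known for certain branching processes (Lyons et al., 2008; Broman, 2014), where individuals do not compete for space.

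Our goal is to answer the question for constant selection on all finite strongly connected graphs, in continuous time. Theorem 1 shows that neutral fixation is slowest in distribution, for all initial configurations and both signs of selection, exactly when the graph is isothermal. On these graphs two successful invasions can be coupled so that the more strongly selected one contains the other at all times. The result also bears on games. When payoffs are averaged over the population, the first-order effect of a game is proportional to the second-order effect of constant selection. This allows us to extend the slowdown criterion of Altrock et al. (2012) to isothermal graphs.

Section 2 defines the model. Section 3 treats three individuals and explains what obstructs a direct argument in general. Section 4 introduces a three-state process that removes the obstruction. Section 5 contains the main results, and Section 6 concludes. Two calculations are given in the Appendix. Table 1 lists the main symbols.

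| Symbol | Definition |
|---|---|
| $V$, $N$, $w_{xy}$ | Vertex set, population size, weight of the edge from $x$ to $y$ |
| $S_t$ | Set of mutants at time $t$ |
| $s$ | Selection parameter, $-1<s<1$ |
| $p$, $q$, $r$ | $p=(1+s)/2$, $q=(1-s)/2$, relative fitness $r=p/q$ |
| $\phi_s(S)$ | Fixation probability, starting from $S$ |
| $\mathbb P^*_{s,S}$, $\mathbb E^*_{s,S}$ | Law and expectation conditioned on fixation, starting from $S$ |
| $T$, $D$ | Fixation time, number of steps that remove a mutant |
| $\tau_S(s)$, $\tau_{S,j}(s)$ | Conditional mean fixation time, and mean sojourn time at $j$ mutants |
| $L_s$, $\Lambda$ | Generator of the three-state process, promotion kernel |

*Table 1: Main symbols.*

## 2 Model

### General Setup

The population occupies a set $V$ of $N\ge2$ vertices. The weights $w_{xy}\ge0$, $x\ne y$, define a directed graph, which is assumed strongly connected. We write $w(X,Y)=\sum_{x\in X,y\in Y}w_{xy}$, $w_x^{\rm out}=\sum_yw_{xy}$ and $w_x^{\rm in}=\sum_yw_{yx}$.

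Each vertex holds a mutant $A$ or a wildtype $B$. An individual at $x$ places a copy of itself at $y$ at rate $p\,w_{xy}$ if it is a mutant, and at rate $q\,w_{xy}$ otherwise. Here
$$p=\frac{1+s}2,\qquad q=\frac{1-s}2,\qquad -1<s<1 .$$
The set of mutants is a Markov chain whose generator has off-diagonal entries
$$Q_s(S,S\cup\{y\})=p\,w(S,\{y\})\quad(y\notin S),\qquad Q_s(S,S\setminus\{y\})=q\,w(S^c,\{y\})\quad(y\in S).$$

This is the biased voter model. If $w_x^{\rm out}=1$ for all $x$, its sequence of reproduction events is the Moran process with mutant fitness $r=p/q$. For symmetric weights it is the pairwise comparison process with the Fermi rule.

The normalization $p+q=1$ keeps selection from simply accelerating the clock. The common alternative, with rates $r$ and $1$, divides all times by $1+r$. Any decrease of the fixation time with $r\ge1$ proved below therefore holds for that choice too. Time counted in Moran steps is treated in Corollary 1.

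The graph is *isothermal*, or a circulation, if $w_x^{\rm out}=w_x^{\rm in}$ for every $x$. Summing over $x\in S$ then gives
$$w(S,S^c)=w(S^c,S)=:W(S).$$

### Fixation Probabilities

Let $T$ be the time at which $S_t$ reaches $V$, and let $\phi_s(S)$ be the probability that $T<\infty$ when $S_0=S$. Conditioning on this event gives a Markov chain on nonempty sets, with law $\mathbb P^*_{s,S}$ and generator
$$Q^*_s(S,S')=Q_s(S,S')\,\frac{\phi_s(S')}{\phi_s(S)}.\tag{1}$$

On an isothermal graph the unconditioned chain leaves $S$ at rate $W(S)$, whatever the value of $s$, and the jump adds a mutant with probability $p$. Hence
$$\phi_s(S)=\frac{1-r^{-|S|}}{1-r^{-N}}\quad(s\neq0),\qquad\phi_0(S)=\frac{|S|}N.\tag{2}$$
A trajectory from $S$ to $V$ with $D$ downward steps has density $(1+s)^{N-|S|}(1-s^2)^D$ with respect to the neutral law. For any nonnegative function $F$ of the trajectory we thus have
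$$\mathbb E^*_{s,S}[F]=\frac{\mathbb E^*_{0,S}[F\,(1-s^2)^D]}{\mathbb E^*_{0,S}[(1-s^2)^D]}.\tag{3}$$
In particular $\mathbb P^*_{s,S}=\mathbb P^*_{-s,S}$ on isothermal graphs. This is the Maruyama–Kimura symmetry in the present setting.

### Sojourn Times

The conditional mean sojourn and fixation times are
$$\tau_{S,j}(s)=\mathbb E^*_{s,S}\int_0^T\mathbf 1\{|S_t|=j\}\,dt,\qquad\tau_S(s)=\mathbb E^*_{s,S}[T]=\sum_{j=1}^{N-1}\tau_{S,j}(s).$$

## 3 Simplified Model: Three Individuals

Consider the triangle with unit weights and one initial mutant. Every transient state has $W(S)=2$. A successful trajectory makes $2+2D$ jumps, and $D=k$ has conditional probability $(1-pq)(pq)^k$. Therefore
$$\tau_{\{x\}}(s)=\frac1{1-pq}=\frac4{3+s^2}.$$
Selection suppresses backward steps, and fixation becomes faster.

By (3), selection suppresses backward steps on every isothermal graph. In general, however, the mean waiting time $1/W(S)$ depends on the shape of $S$. A trajectory with few steps could pass through compact sets with small boundaries and so take a long time. We have to compare the sets themselves, and not only their sizes.

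The usual tool for this is a coupling that keeps one set inside another. But the conditioned chain is not monotone in its initial state. A lone mutant at $x$ cannot be replaced, since fixation would then fail, whereas the same mutant can be replaced once it has a companion. Adding mutants can thus harm those already present. We avoid this difficulty by recording which individuals carry the guarantee of survival.

## 4 Hidden Dynamics

Give each vertex one of three states: $0$ for a wildtype, $1$ for an ordinary mutant, and $2$ for a mutant that we call an *anchor*. The support of a configuration $\sigma\in\{0,1,2\}^V$ is $\operatorname{supp}\sigma=\{x:\sigma_x\ge1\}$. Along the edge from $x$ to $y$, the pair $\sigma_x\sigma_y$ changes at $w_{xy}$ times the following rates:
$$10\xrightarrow{\,q\,}11,\qquad01\xrightarrow{\,p\,}00,\qquad20\xrightarrow{\,q\,}21,\qquad2j\xrightarrow{\,q\,}12\ \ (j=0,1,2),\qquad2j\xrightarrow{\,s\,}22\ \ (j=0,1).\tag{4}$$
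Let $L_s$ be the resulting matrix, with diagonal chosen so that rows sum to zero. For $s\ge0$ it generates a Markov chain, the *hidden process*. For $s<0$ we use it only as a matrix. The last anchor can never disappear.

Order configurations coordinatewise. The words increasing and decreasing are meant in the weak sense unless stated otherwise.

**Lemma 1.** *For $s\ge0$, two hidden processes started from $\sigma\le\zeta$ can be coupled so that $\sigma_t\le\zeta_t$ for all $t$.*

*Proof.* The transitions (4) result from applying the following maps to the pair $(i,j)$ on each edge, at rates $q\,w_{xy}$, $q\,w_{xy}$ and $s\,w_{xy}$ respectively:

1. If $j\ne2$, replace $j$ by $\min(i,1)$.
2. If $i=2$, replace $(i,j)$ by $(1,2)$.
3. Replace $j$ by $2$ if $\max(i,j)=2$, and by $\min(i,j)$ otherwise.

The transition $01\to00$ arises from the first and third maps, with total rate $(q+s)w_{xy}=p\,w_{xy}$. Each map preserves the order. For the second, note that $(i,j)\le(1,2)$ whenever $i\le1$. Now apply the same maps at the same times in both processes. ∎

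Lemma 1 does not compare different values of $s$. Raising $s$ creates more anchors, but it also makes ordinary mutants die faster and reproduce more slowly. The next identity weighs these effects against each other and is the main step of the paper.

Given $-1<s\le s'<1$, put
$$\eta=\frac{s'-s}{1-s},\qquad\lambda=1-\eta,\qquad\kappa=\frac{s'^2-s^2}{2(1-s)}.$$
Let $\tilde\sigma$ be obtained from $\sigma$ by promoting each $1$ to a $2$, independently with probability $\eta$. Define the Markov kernel $\Lambda$ by $\Lambda f(\sigma)=\mathbb Ef(\tilde\sigma)$. Promotion does not change the support. For an edge $(x,y)$, let $\tilde\sigma^{ij}$ be $\tilde\sigma$ with the values at $x,y$ overwritten by $i,j$, and set
$$R_{xy}f(\sigma)=\begin{cases}\mathbb E[f(\tilde\sigma^{22})-f(\tilde\sigma^{20})]&\text{if }\sigma_x\sigma_y=10,\\ \mathbb E[f(\tilde\sigma^{02})-f(\tilde\sigma^{00})]&\text{if }\sigma_x\sigma_y=01,\\ \lambda\,\mathbb E[f(\tilde\sigma^{22})-f(\tilde\sigma^{21})]&\text{if }\sigma_x\sigma_y=11,\\0&\text{otherwise.}\end{cases}$$
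Note that $R_{xy}f\ge0$ if $f$ is increasing.

**Lemma 2.** *On an isothermal graph,*
$$\Lambda L_{s'}-L_s\Lambda=\kappa\sum_{x,y}w_{xy}R_{xy}.\tag{5}$$

The proof is a calculation on a single edge and is given in Appendix A.

A special case of (5) links the hidden process to conditioning. For $s>0$ and nonempty $S$, define a law $\mu_{s,S}$ on configurations with support $S$ as follows. Make each vertex of $S$ an anchor independently with probability $1-1/r$, and condition on there being at least one anchor. Let $\mu_{0,S}$ be the limit as $s\downarrow0$, which has a single uniformly placed anchor.

**Lemma 3.** *On an isothermal graph, let $0\le s<1$ and start the hidden process from $\mu_{s,S}$. Then $(\operatorname{supp}\sigma_t)_{t\ge0}$ has law $\mathbb P^*_{s,S}$. Given $\operatorname{supp}\sigma_t=S'$, the law of $\sigma_t$ is $\mu_{s,S'}$.*

*Proof.* Let $s>0$ and apply Lemma 2 to the pair $(-s,s)$. Then $\eta=1-1/r$ and $\kappa=0$, so $\Lambda L_s=L_{-s}\Lambda$. Let $O_S$ be the point mass at the configuration with support $S$ and no anchors, and let $U_S=O_S\Lambda$. On configurations without anchors, $L_{-s}$ acts as $Q_s$ and $L_s$ acts as $Q_{-s}$. Hence
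$$U_SL_s=\sum_{S'}Q_s(S,S')\,U_{S'},\qquad O_SL_s=\sum_{S'}Q_{-s}(S,S')\,O_{S'}.$$
We also have $r^{-|S|}Q_{-s}(S,S')=Q_s(S,S')\,r^{-|S'|}$. Off the diagonal this follows from $r=p/q$, and on the diagonal both generators equal $-W(S)$.

The measure $U_S-r^{-|S|}O_S$ equals $(1-r^{-|S|})\mu_{s,S}$ for nonempty $S$, and vanishes for $S=\emptyset$. Combining these facts with (1) and (2) gives
$$\mu_{s,S}L_s=\sum_{S'\neq\emptyset}Q_s^*(S,S')\,\mu_{s,S'}.$$
By continuity this also holds at $s=0$. Exponentiating,
$$\mu_{s,S}\,e^{tL_s}=\sum_{S'\ne\emptyset}e^{tQ_s^*}(S,S')\,\mu_{s,S'}.$$
Since $\mu_{s,S'}$ is concentrated on configurations with support $S'$, this proves the second claim. Applying it at successive times identifies all finite-dimensional distributions of the support, which proves the first. ∎

Several ingredients here have precedents. The anchors alone form branching and coalescing random walks. These are known to be a thinning of the biased voter model (Sudbury and Lloyd, 1997; Sturm et al., 2018, Section 3.7), and Greven et al. (2016) used such walks in equilibrium to describe conditioning on fixation. Anchors play the role of the backbone of a supercritical branching process (Evans and O'Connell, 1994). The last step above is the argument of Rogers and Pitman (1981). The new ingredient is identity (5) between two different strengths of selection, with a remainder of definite sign.

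## 5 Results and Discussion

### Arbitrary Strength of Selection

**Theorem 1.** *For the process of Section 2 on a finite strongly connected weighted graph, the following are equivalent.*

(i) *The graph is isothermal.*

(ii) *For every nonempty $S$ and all $|s|\le|s'|<1$, there is a coupling of $(S_t)\sim\mathbb P^*_{s,S}$ and $(S_t')\sim\mathbb P^*_{s',S}$ such that, almost surely, $S_t\subseteq S_t'$ for all $t\ge0$.*

(iii) *For every nonempty $S$, all $-1<s<1$ and all $t\ge0$,*
$$\mathbb P^*_{s,S}(T>t)\le\mathbb P^*_{0,S}(T>t).$$

*Proof that (i) implies (ii).* By (3) we may assume $0\le s\le s'$. Write $P_t=e^{tL_s}$ and $P_t'=e^{tL_{s'}}$.

*Step 1: one time.* Let $f$ be increasing. By Lemma 1, $P'_{t-\theta}f$ is increasing for $0\le\theta\le t$. Since $\kappa\ge0$, Lemma 2 gives
$$\frac{d}{d\theta}\,P_\theta\Lambda P'_{t-\theta}f=-P_\theta(\Lambda L_{s'}-L_s\Lambda)P'_{t-\theta}f\le0 .$$
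Comparing $\theta=t$ with $\theta=0$,
$$P_t\Lambda f\le\Lambda P_t'f.\tag{6}$$

*Step 2: the initial laws.* We claim that for increasing $f$,
$$\mu_{s,S}\Lambda f\le\mu_{s',S}f.\tag{7}$$
An analogous comparison of conditioned Poisson variables appears in Lyons et al. (2008). If $|S|=1$, the two sides are equal. Otherwise apply (6) on the complete graph with vertex set $S$ and unit weights, at the configuration consisting entirely of anchors. This configuration is fixed by $\Lambda$.

Both hidden processes stay among the configurations with full support and at least one anchor. From each of these, any prescribed configuration with a single anchor can be reached by the moves $2j\to12$. Each process therefore converges to a unique stationary law on this set. By Lemma 3 these laws are $\mu_{s,S}$ and $\mu_{s',S}$. Letting $t\to\infty$ gives (7).

*Step 3: several times.* Fix $0=t_0<\dots<t_n$ and a function $F$ of $n+1$ sets that is increasing in each. Let
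$$g(\sigma)=\mathbb E_\sigma F(\operatorname{supp}\sigma_{t_0},\dots,\operatorname{supp}\sigma_{t_n})$$
for the hidden process with parameter $s$, and define $g'$ in the same way for $s'$. By Lemma 1, $g'$ is increasing. We show by induction on $n$ that $g\le\Lambda g'$.

For $n=0$ there is equality, because $\Lambda$ preserves supports. For $n\ge1$, fix $\sigma$ and freeze the first argument of $F$ at $\operatorname{supp}\sigma$. Let $h,h'$ be the corresponding expectations for the remaining arguments, at times $0,t_2-t_1,\dots,t_n-t_1$. Then $h'$ is increasing, and $h\le\Lambda h'$ by induction. The Markov property and (6) give
$$g(\sigma)=P_{t_1}h(\sigma)\le P_{t_1}\Lambda h'(\sigma)\le\Lambda P'_{t_1}h'(\sigma)=\Lambda g'(\sigma).$$
The last equality again uses that $\Lambda$ preserves supports. This completes the induction. Lemma 3 and (7) now yield
$$\mathbb E^*_{s,S}F(S_{t_0},\dots,S_{t_n})=\mu_{s,S}g\le\mu_{s,S}\Lambda g'\le\mu_{s',S}g'=\mathbb E^*_{s',S}F(S_{t_0},\dots,S_{t_n}).\tag{8}$$

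*Step 4: all times.* Two laws on a finite partially ordered set admit an ordered coupling if their integrals of every increasing function are ordered (Strassen, 1965). So (8) provides an ordered coupling at any finite set of rational times. Take such sets increasing to all nonnegative rationals. By compactness of the product space, a subsequence of the couplings converges to an ordered coupling at all rational times. Right-continuity of the trajectories extends it to all $t$.

*Proof that (ii) implies (iii).* Take the smaller parameter to be $0$. If $S_t=V$, then $S'_t=V$.

*Proof that (iii) implies (i).* Let $|S|=i$ with $0<i<N$. Fixation needs at least $N-i$ jumps, and a route with exactly that many consists of upward jumps only. Expanding $e^{tQ_s}(S,V)$ as $t\to0$ gives
$$\mathbb P^*_{s,S}(T\le t)=c_S\,\frac{(1+s)^{N-i}}{\phi_s(S)}\,t^{N-i}+O(t^{N-i+1}).$$
The constant $c_S$ does not depend on $s$, and it is positive by strong connectivity. By (iii), the function $(1+s)^{N-i}/\phi_s(S)$ has a minimum at $s=0$. It is differentiable, since $\phi_s(S)$ is a positive rational function of $s$. Writing $\dot\phi$ for the derivative at $s=0$, we obtain
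$$\dot\phi(S)=(N-i)\,\phi_0(S).$$

Exchanging the two types gives $\phi_s(S)+\phi_{-s}(S^c)=1$, so $\dot\phi(S)=\dot\phi(S^c)$. Therefore $(N-i)\phi_0(S)=i(1-\phi_0(S))$, that is, $\phi_0(S)=|S|/N$. The equation $Q_0\phi_0=0$ at the state $\{x\}$ now reads $w_x^{\rm out}=w_x^{\rm in}$. ∎

Statement (ii) controls more than the fixation time. For every $j<N$, the time spent with at most $j$ mutants is stochastically decreasing in $|s|$, so every partial sum $\sum_{k\le j}\tau_{S,k}(s)$ decreases. In the Prisoner's Dilemma, Altrock et al. (2012) found that time saved at low mutant frequencies can be outweighed by time lost near fixation. Under constant selection on an isothermal graph this cannot occur.

If the graph is not isothermal, (ii) already fails for a single beneficial mutant. Some vertex has $w_x^{\rm out}<w_x^{\rm in}$. The conditioned chain leaves $\{x\}$ at rate $p\,w_x^{\rm out}+q\,w_x^{\rm in}$, which strictly decreases with $s$.

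### Neutral Evolution

Theorem 1 turns every upper bound for neutral fixation on an isothermal graph into a bound for all fitness values. Start a random walker at each vertex. Let walkers jump from $y$ to $x$ at rate $w_{xy}/2$ and merge when they meet. Let $T_{\rm coal}$ be the time at which only one remains.

If $w_x^{\rm out}=1$ for all $x$, let $m_S(s)$ be the conditional mean number of Moran steps until fixation. Let $t_{\rm hit}$ be the largest mean hitting time of the Markov chain with transition matrix $w$.

**Corollary 1.** *Let the graph be isothermal and $-1<s<1$.*

(a) *The conditional fixation time of a single uniformly placed mutant is stochastically at most $T_{\rm coal}$, with equality in law at $s=0$.*

(b) *If $w_x^{\rm out}=1$ for all $x$, then $m_S(s)\le(1+|s|)\,m_S(0)$ for every nonempty $S$.*

(c) *If in addition $w$ is symmetric, then $\frac1N\sum_xm_{\{x\}}(s)\le KNt_{\rm hit}$ for a universal constant $K$.*

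*Proof.* (a) At neutrality the walkers are the ancestral lines of the population (Holley and Liggett, 1975). A mutant at $x$ has fixated by time $t$ exactly when all lines, traced back for time $t$, end at $x$. Since $\phi_0(\{x\})=1/N$, summing over $x$ gives
$$\frac1N\sum_x\mathbb P^*_{0,\{x\}}(T\le t)=\mathbb P(T_{\rm coal}\le t).$$
By (2), the starting vertex remains uniform after conditioning, for every $s$. Now apply Theorem 1.

(b) With $j$ mutants, reproduction events occur at total rate $pj+q(N-j)$. This is at most $N(1+|s|)/2$, and equals $N/2$ at $s=0$. Given the sequence of events, the waiting times are exponential with these rates, and fixation depends only on the sequence. Hence
$$m_S(s)\le\tfrac N2(1+|s|)\,\tau_S(s)\le\tfrac N2(1+|s|)\,\tau_S(0)=(1+|s|)\,m_S(0).$$

(c) For any finite irreducible reversible chain in continuous time, the mean coalescence time is at most a universal constant times the largest mean hitting time (Oliveira, 2012). For our walkers that hitting time is $2t_{\rm hit}$. Combine this with (a) and $m_S(s)\le N\tau_S(s)$. ∎

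On a connected $\Delta$-regular undirected graph, the standard bound $t_{\rm hit}=O(N^2)$ gives $O(N^3)$ steps, uniformly in $\Delta$ and in the fitness. Where $t_{\rm hit}=O(N)$, as on expanders and on tori of dimension at least three, we obtain $O(N^2)$. For comparison, Díaz et al. (2016) bound the unconditional mean by $N^2\Delta$ for $r>1$, which yields a conditional bound of $N^3\Delta$ close to neutrality.

The factor in (b) cannot be replaced by $1$, because Moran steps are more frequent when the fitter type is common. On the triangle with weights $1/2$ and two initial mutants, $m_S(s)=1+p+3pq/(1-pq)$, which has slope $1/2$ at $s=0$.

### Weak and Strong Selection

The remainder in (5) also gives a lower bound on the time saved.

**Proposition 1.** *On an isothermal graph with $N\ge3$, for $\emptyset\ne S\ne V$ and $0\le s<s'<1$,*
$$\tau_S(s)-\tau_S(s')\ \ge\ \frac{s'^2-s^2}{2(1+s)}\,\frac{N-2}{N-1}\,\tau_{S,N-1}(s)\ >\ 0.\tag{9}$$

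The proof is in Appendix B. Thus $\tau_S$ is strictly decreasing in $|s|$, and neutrality is its only extremum.

For weak selection we expand (3). The jump chain is finite and absorbing, so $D$ has a finite exponential moment. The mean of $T$ given the jump chain is at most a constant times $N+2D$. We may therefore differentiate under the expectation, which gives
$$\tau_S(s)=\tau_S(0)-C_S\,s^2+O(s^4),\qquad C_S=\operatorname{Cov}^*_{0,S}(T,D).$$
Comparing with (9), under the same assumptions,
$$C_S\ge\frac{N-2}{2(N-1)}\,\tau_{S,N-1}(0)>0.\tag{10}$$

As $s\to1$, the rates (1) converge to those of pure growth, in which a wildtype at $y$ is replaced at rate $w(S_t,\{y\})$ and mutants are never replaced. The mean times solve a linear system that remains nonsingular in this limit. Hence $\tau_S(s)$ decreases to the mean time $\tau_S^{\rm gr}$ that pure growth needs to fill the graph, and $\tau_S^{\rm gr}<\tau_S(0)$.

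### Two Examples: Infinite Lattices and an Unbalanced Path

On an isothermal graph the ratios of fixation probabilities in (1) do not involve $N$. This allows a passage to infinite graphs such as $\mathbb Z^d$, where the process is the tumor growth model of Williams and Bjerknes (1972).

**Corollary 2.** *Let the graph be countably infinite, strongly connected and isothermal, with $\sup_xw_x^{\rm out}<\infty$. Start from a finite nonempty set of mutants. For $0<s\le s'<1$, the two processes conditioned on survival can be coupled so that $S_t\subseteq S_t'$ for all $t$.*

*Proof.* The total jump rate is at most a constant times $|S_t|$, so there is no explosion. The survival probability from $S$ is $1-r^{-|S|}$, and the conditioned rates are given by (1) with this function in place of $\phi_s$.

Take finite sets $V_n\uparrow V$ containing the initial mutants, and merge the complement of $V_n$ into one vertex. The resulting finite graph is strongly connected and isothermal. Its conditioned process has the same rates as the infinite one until a mutant appears outside $V_n$. The probability that this happens before a fixed time tends to zero. Thus (8) passes to the limit for increasing functions of finitely many indicators $\mathbf 1\{x\in S_t\}$. Step 4 of the proof of Theorem 1, applied to these indicators, gives the coupling. ∎

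The second example shows how strongly the conclusion depends on exact balance.

**Proposition 2.** *For every $\alpha>1$ and $n\ge1$ there is a path on $N=3n+1$ vertices, with edge weights in $\{1,\alpha^2\}$ and $w_x^{\rm in}=w_x^{\rm out}$ at all but four vertices, with the following property. A mutant at the first vertex has conditional mean fixation time at most $N(N-1)$ if it is neutral, and at least $\alpha^n/2$ if its fitness is $r=\alpha$.*

*Proof.* Set $w_{j,j+1}=1$ for $1\le j\le3n$. Set $w_{j+1,j}=1$ for $n<j\le2n$, and $w_{j+1,j}=\alpha^2$ otherwise. Only the vertices $1$, $n+1$, $2n+1$ and $N$ are unbalanced.

The mutants always occupy a set $\{1,\dots,j\}$. For $0<j<N$, the number $j$ increases at rate $p$ and decreases at rate $q\,w_{j+1,j}$. Put $\omega_j=\prod_{k=1}^j(w_{k+1,k}/r)$ for $0\le j\le3n$. A successful trajectory visits every $j$, and its mean sojourn time there is the reciprocal of the rate of leaving without return (see Altrock et al., 2012, Section 2). The gambler's ruin formula gives
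$$\frac1{\tau_{\{1\},j}}=p\,\omega_j\left(\frac1{\sum_{k<j}\omega_k}+\frac1{\sum_{k\ge j}\omega_k}\right).$$
For $r=1$ the $\omega_j$ are increasing, so $\tau_{\{1\},j}\le2j$, and the sum over $j$ is at most $N(N-1)$. For $r=\alpha$ we have $\omega_n=\omega_{3n}=\alpha^n$ and $\omega_{2n}=1$, so $\tau_{\{1\},2n}\ge\alpha^n/2$. ∎

### Analysis of $2\times2$ Games

Now let $A$ receive payoff $a$ against $A$ and $b$ against $B$, while $B$ receives $c$ against $A$ and $d$ against $B$. Replacement follows the graph, but payoffs are averaged over all other members of the population. With $j$ mutants,
$$\pi_A-\pi_B=uj+v,\qquad u=\frac{a+d-b-c}{N-1},\qquad v=b-d+\frac{b-a}{N-1}.$$
Fitness is $f=e^{\beta\pi}$, with selection intensity $\beta\ge0$, and we take $p=f_A/(f_A+f_B)$ and $q=1-p$. Thus $s$ is replaced by $s_j=\tanh(\beta(uj+v)/2)$. Let $\tau_S^{\rm game}(\beta)$ be the conditional mean fixation time.

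**Theorem 2.** *Let the replacement graph be isothermal with $N\ge3$, and let $\emptyset\ne S\ne V$. With payoffs averaged over the whole population,*
$$\tau_S^{\rm game}(\beta)=\tau_S(0)+\frac{C_S}{2(N-1)}\,(b+c-a-d)\,\beta+O(\beta^2),$$
*where $C_S>0$ does not depend on the game. Weak selection therefore slows fixation if $b+c>a+d$ and accelerates it if $b+c<a+d$. Moreover:*

(a) *If $b+c=a+d$, there is no slowdown at any $\beta$.*

(b) *If $b+c>a+d$ and $\pi_A>\pi_B$ for all $0<j<N$, then $\tau_S^{\rm game}$ attains its maximum at some $0<\beta<\infty$, and tends to a limit below the neutral value as $\beta\to\infty$.*

*Proof.* The total jump rate is still $W(S_t)$. Let $D_j$ count the steps from $j+1$ to $j$ mutants. A successful trajectory makes $D_j+\mathbf 1\{j\ge|S|\}$ steps from $j$ to $j+1$. As in (3),
$$\tau_S^{\rm game}(\beta)=\frac{\mathbb E^*_{0,S}\big[T\prod_{j=1}^{N-2}z_j^{D_j}\big]}{\mathbb E^*_{0,S}\big[\prod_{j=1}^{N-2}z_j^{D_j}\big]},\qquad z_j=(1+s_j)(1-s_{j+1})=1-\frac{u\beta}2+O(\beta^2).$$
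The first-order term is the same for all $j$, and $\sum_jD_j=D$. Differentiating as before, the slope at $\beta=0$ is $-uC_S/2$. Positivity of $C_S$ is (10).

In case (a), $u=0$, so selection is constant and Theorem 1 applies. In case (b), every $s_j$ tends to $1$ as $\beta\to\infty$, so the time tends to $\tau_S^{\rm gr}<\tau_S(0)$. It is continuous and initially increasing, and therefore has an interior maximum. ∎

For the complete graph the first-order criterion is known (Taylor et al., 2006; Altrock and Traulsen, 2009). In the parametrization $a=0$, $d=1$, its boundary is the line $c=1-b$ in the phase diagram of Altrock et al. (2012). Theorem 2 shows that this line is the same on every isothermal replacement graph with $N\ge3$. So is the existence of an intermediate maximum for the Prisoner's Dilemmas that lie above it.

## 6 Conclusions

The balance condition that makes fixation probabilities independent of structure also decides whether neutral fixation is slowest. On isothermal graphs, in continuous time, stronger constant selection advances a successful invasion at every vertex and at every moment. Slowdown in this model therefore needs frequency dependence or an imbalance in replacement. Theorem 2 and Proposition 2 show that each of these can produce it alone.

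Some questions remain open. The converse in Theorem 1 uses the distribution of the fixation time and both signs of selection. We have not shown that an inequality for the means alone forces the graph to be isothermal. Our results also do not cover death-birth updating or games played only with neighbors, where the fixation probability generally depends on the positions of the mutants.

## Appendix

### A. Proof of Lemma 2

Write $p',q'$ for the rates at $s'$, and put $\gamma=\eta q'$. The definitions give
$$q'=\lambda q,\qquad p'=p+\eta q,\qquad s'=s+2\eta q,\qquad\kappa=\eta(s+\eta q),\qquad\eta p=\kappa+\gamma.$$

Write $L_s=\sum_{x,y}w_{xy}L_s^{xy}$, where $L_s^{xy}$ acts on one edge with the rates (4). Since $\Lambda$ acts independently at each vertex, $\Lambda L_{s'}^{xy}-L_s^{xy}\Lambda$ is the tensor product of an operator on the pair $(x,y)$ with promotion at all other vertices.

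We compute the operator on the pair row by row, writing $[ij]$ for the point mass at $ij$. The rows $00$ and $02$ vanish in both terms. The others are as follows.

| Row | $\Lambda L_{s'}^{xy}$ | $L_s^{xy}\Lambda$ |
|---|---|---|
| $01$ | $\lambda p'([00]-[01])$ | $p([00]-\lambda[01]-\eta[02])$ |
| $10$ | $\lambda q'([11]-[10])+\eta(q'[21]+q'[12]+s'[22]-[20])$ | $q(\lambda^2[11]+\lambda\eta[21]+\lambda\eta[12]+\eta^2[22]-\lambda[10]-\eta[20])$ |
| $11$ | $\eta\lambda(q'[12]+s'[22]-p'[21])+\eta^2q'([12]-[22])$ | $0$ |
| $12$ | $\eta q'([12]-[22])$ | $0$ |
| $20$ | $q'([21]+[12])+s'[22]-[20]$ | $\lambda q([21]+[12])+(s+2\eta q)[22]-[20]$ |
| $21$ | $q'([12]-[22])+\lambda p'([22]-[21])$ | $\lambda q([12]-[22])+\lambda p([22]-[21])$ |
| $22$ | $q'([12]-[22])$ | $\lambda q([12]-[22])$ |

Subtracting, the rows $20$ and $22$ vanish. The remaining rows are
$$\begin{aligned}01:&\quad\kappa([02]-[00])+\gamma([02]-[01]),\\10:&\quad\kappa([22]-[20])-\gamma([20]-[10]),\\11:&\quad\lambda\kappa([22]-[21])+\gamma([12]-[21]),\\12:&\quad-\gamma([22]-[12]),\\21:&\quad\gamma([22]-[21]).\end{aligned}$$
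The terms containing $\kappa$ form $\kappa R_{xy}$. To identify the others, define
$$G_xf(\sigma)=\mathbf 1\{\sigma_x=1\}\,\mathbb E\big[f(\tilde\sigma^{x\to2})-f(\tilde\sigma^{x\to1})\big],$$
where $\tilde\sigma^{x\to i}$ is $\tilde\sigma$ with the value at $x$ set to $i$. The terms containing $\gamma$ form $\gamma(G_y-G_x)$. This is immediate except in row $11$. There, put $e=[2]-[1]$ and let $\xi=[1]+\eta e$ be the law of a promoted $1$. The row of $G_y-G_x$ is then $\xi\otimes e-e\otimes\xi=[12]-[21]$, as required.

Summing over edges,
$$\Lambda L_{s'}-L_s\Lambda=\kappa\sum_{x,y}w_{xy}R_{xy}+\gamma\sum_x\big(w_x^{\rm in}-w_x^{\rm out}\big)G_x.$$
The last sum vanishes on an isothermal graph. ∎

### B. Proof of Proposition 1

For a configuration $\sigma$ with at least one anchor, let $\psi(\sigma)$ be the mean time that the hidden process with parameter $s'$ needs to reach full support. Full support can be reached from every such $\sigma$ and is never lost. So $\psi$ is finite, and it is decreasing by Lemma 1. On configurations without anchors, set $\psi$ equal to its maximum, which keeps it decreasing.

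If $\sigma$ has an anchor and its support is not full, then $L_{s'}\psi(\sigma)=-1$. Promotion preserves both conditions, so $\Lambda L_{s'}\psi(\sigma)=-1$ as well. At such $\sigma$, Lemma 2 gives
$$L_s\Lambda\psi=-1+\kappa J,\qquad J=\sum_{x,y}w_{xy}R_{xy}(-\psi)\ge0.$$

Run the hidden process with parameter $s$ from $\mu_{s,S}$ until the time $T$ at which its support is full. At that time $\Lambda\psi=0$. Dynkin's formula, Lemma 3 and (7) applied to $-\psi$ give
$$\tau_S(s)=\mu_{s,S}\Lambda\psi+\kappa\,\mathbb E\int_0^TJ(\sigma_t)\,dt\ \ge\ \tau_S(s')+\kappa\,\mathbb E\int_0^TJ(\sigma_t)\,dt.\tag{11}$$

Suppose that $\operatorname{supp}\sigma=V\setminus\{y\}$ and $\sigma_x=1$. Then $\psi(\tilde\sigma^{22})=0$. Also $\psi(\tilde\sigma^{20})\ge1/w_y^{\rm in}$, because a $0$ at $y$ changes at rate at most $w_y^{\rm in}$. Hence
$$J(\sigma)\ge\frac1{w_y^{\rm in}}\sum_xw_{xy}\mathbf 1\{\sigma_x=1\}.$$
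By Lemma 3, given this support, each $x\ne y$ is in state $1$ with probability
$$\frac1r\cdot\frac{1-r^{-(N-2)}}{1-r^{-(N-1)}}\ \ge\ \frac1r\cdot\frac{N-2}{N-1}.$$
The inequality follows from concavity of $k\mapsto1-r^{-k}$. At $s=0$ the probability equals the right-hand side. It follows that
$$\mathbb E\int_0^TJ(\sigma_t)\,dt\ge\frac1r\,\frac{N-2}{N-1}\,\tau_{S,N-1}(s).$$
Insert this in (11) and use $\kappa/r=(s'^2-s^2)/(2(1+s))$. Finally, $\tau_{S,N-1}(s)>0$, because every successful trajectory passes through a state with $N-1$ mutants. ∎
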